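# Gaussian $p\times q\times 2$ arrays have linearly many diverging Candecomp/Parafac components when $R$ is close to $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many components diverge when the real Candecomp/Parafac (CP) model with $R$ components is fitted to a random $p\times q\times2$ array, $p\ge q$. The part of the boundary of the rank-$R$ set with the fewest eigenvalue coincidences produces two diverging components. We show that this part is almost never reached when $R$ is close to $q$. There is an absolute constant $c>0$ with the following property. If $q$ is large, $(1-c)q\le R\le q$, and the entries are independent standard normal, then with probability at least $1-e^{-cq^2}$ every minimizing sequence of CP updates has at least $cq$ diverging components. The same holds for sequences converging to a local minimizer on the closure of the rank-$R$ set, and for all densities invariant under right rotations of the $p\times2q$ unfolding. The order $q$ is optimal, and for $R=q$ so is the order $q^2$ in the exponent.

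**Key words.** low-rank tensor approximation, Candecomp, Parafac, diverging components, random matrix pencils

**AMS subject classifications.** 15A22, 15A69, 60B20, 62H25

## 1. Introduction

A three-way array need not have a best rank-$R$ approximation, and attempts to compute one then produce components that grow without bound. Our subject is the number of these components. We first recall the model and what is known for two slices, and then state our result.

### 1.1. The CP model and diverging components

All arrays are real, and $\|\cdot\|$ is the Frobenius norm. We identify a $p\times q\times2$ array with the $p\times2q$ matrix $X=[X_1\,|\,X_2]$ formed by its slices. Let $\mathcal S_R$ be the set of arrays

$$
\sum_{r=1}^R\omega_r\,(a_r\circ b_r\circ c_r),\qquad \|a_r\|=\|b_r\|=\|c_r\|=1. \tag{1.1}
$$

Fitting the CP model means minimizing $\|X-Y\|$ over $\mathcal S_R$. This set is not closed in general [4], so one also considers the problem

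$$
\text{minimize }\|X-Y\|\quad\text{subject to }Y\in\overline{\mathcal S}_R. \tag{1.2}
$$

We say that a sequence of decompositions (1.1) has *at least $d$ diverging components* if the $d$th largest of $|\omega_1|,\dots,|\omega_R|$ tends to infinity.

Krijnen, Dijkstra, and Stegeman [9] proved that minimizing sequences have diverging components whenever the infimum over $\mathcal S_R$ is not attained. According to Stegeman [15], most reported cases involve exactly two components. Paatero [12] constructed sequences with three and four.

### 1.2. Matrix pencils and the rank-$R$ set

Throughout, $p\ge q\ge R\ge2$. An $R\times R\times2$ array $G$ is *regular* if the binary form $\det(xG_1+yG_2)$ is not identically zero, and *singular* otherwise. The projective zeros of this form are the *eigenvalues* of a regular $G$. We use the following result of Stegeman and De Lathauwer [18] and Stegeman [16].

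**Proposition 1.1.** *An array $Y$ lies in $\overline{\mathcal S}_R$ if and only if $Y_l=UG_lV^T$, $l=1,2$, where $U$ and $V$ have $R$ orthonormal columns and the core $G$ is singular or has only real eigenvalues.*

Stegeman [14, 15] traced diverging components to coinciding eigenvalues of the core, under a regularity condition on the solution of (1.2). Comparing the dimensions of parts of the boundary, he conjectured in [15] that divergence occurs almost everywhere among arrays of rank $p+1$ when $p=q=R$, and on a set of positive volume in the other nontrivial cases with $R\le q$. Proofs are given in [17], where the main case rests on a conjecture about second-order optimality conditions. A criterion for $R=2$ is due to Stegeman and Friedland [19].

These results do not say how many components diverge for a typical array. Taking the dimension argument one step further suggests two, since a single double eigenvalue has codimension one among cores and each further coincidence raises the codimension. On the other hand, Noferini and Poloni [11] observed multiple eigenvalues numerically in related matrix nearness problems.

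The closest quantitative result is that of Bergqvist and Forrester [2]. They computed the probability $P_q$ that a $q\times q\times2$ array with independent standard normal entries has rank $q$, and showed that

$$
\log P_q=-\tfrac14q^2\log(4/e)+O(\log q). \tag{1.3}
$$

This describes the eigenvalues of $X$ itself. It gives no information on how many eigenvalues coincide in the solution of (1.2).

### 1.3. The main result

We call a random array $X$ *invariant* if it has a density and $XO$ has the same distribution as $X$ for every orthogonal $2q\times2q$ matrix $O$. Independent standard normal entries give an invariant array. So do independent $N(0,\Sigma)$ columns, for any positive definite $\Sigma$.

**Theorem 1.2.** *There are absolute constants $c>0$ and $q_0$ such that the following holds. Let $p\ge q\ge q_0$, let $(1-c)q\le R\le q$, and let $X$ be invariant. With probability at least $1-e^{-cq^2}$, every local minimizer $Y$ of (1.2) has these properties.*

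(i) *The core of $Y$ is regular and has at most $R-cq$ distinct eigenvalues.*

(ii) *Every sequence of decompositions (1.1) converging to $Y$ has at least $\lceil cq\rceil$ diverging components.*

*On the same event, every sequence of decompositions (1.1) whose error tends to the infimum has at least $\lceil cq\rceil$ diverging components.*

The number of diverging components is optimal up to the constant. For $R=q$, so is the exponent. Indeed, the row space of the rank-$q$ truncated singular value decomposition of $X$ is uniformly distributed, like that of a standard normal $q\times2q$ matrix. With probability $P_q$ the truncation therefore has rank $q$ as an array, and it is then a best rank-$q$ approximation. By (1.3), the exceptional probability cannot be smaller than $e^{-Cq^2}$.

Table 1.1 places the theorem among the cases of [15]. We make no statement conditional on case 5 of [15], in which $p=q$ and $X$ has rank $p$, since that case itself has probability $P_q$.

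**Table 1.1.** *The last column holds for large $q$ and invariant $X$, outside an event of probability at most $e^{-cq^2}$.*

| Case in [15] | Array | $R$ covered here | Divergence conjectured in [15] | Diverging components |
|---|---|---|---|---|
| 2 | $p=q$, rank $p+1$ | $R=q$ | almost everywhere | $\ge cq$ |
| 3 | $p=q$, rank $p+1$ | $(1-c)q\le R<q$ | positive volume | $\ge cq$ |
| 8 | $p>q$ | $R=q$ | positive volume | $\ge cq$ |
| 9 | $p>q$ | $(1-c)q\le R<q$ | positive volume | $\ge cq$ |

The proof has three parts. In section 2 we show that few diverging components force a certain multiplier matrix to have low rank. In section 3 we show that a Gaussian pencil with an arbitrary narrow border is very unlikely to have only real eigenvalues. In section 4 we count the critical points with a low-rank multiplier and compare their cores with bordered Gaussian pencils. Section 5 contains a discussion.

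The letters $C$ and $c'$ denote positive absolute constants that may change from line to line. Standard facts on semialgebraic sets are in [3], and the singular value inequalities we use are in [7].

## 2. Local minimizers and diverging components

Call $E$ a *normal* at $Y\in\overline{\mathcal S}_R$ if $\langle E,Y'(0)\rangle=0$ for every differentiable curve $Y(t)\in\overline{\mathcal S}_R$, $|t|<\varepsilon$, with $Y(0)=Y$. At a local minimizer of (1.2), the residual $X-Y$ is a normal. Row and column operations on the slices preserve $\overline{\mathcal S}_R$, so every normal satisfies

$$
E_1Y_1^T+E_2Y_2^T=0,\qquad E_1^TY_1+E_2^TY_2=0. \tag{2.1}
$$

The first lemma allows us to work without a regularity assumption.

**Lemma 2.1.** *For almost all $X$, every $Y\in\overline{\mathcal S}_R$ at which $X-Y$ is a normal has a regular core.*

*Proof.* We first treat $p=q=R$. We claim that the pairs $(G,E)$ with $G$ singular and $E$ normal at $G$ lie in a semialgebraic set of dimension less than $2R^2$. This is clear for the pairs with $E=0$.

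If all combinations of the slices of $G$ have rank at most $R-2$, then $G$ stays singular when any rank-1 array is added. Hence $E=0$.

Otherwise, the Kronecker form of $G$ [6, Chapter XII] consists of a singular $\mu\times(\mu+1)$ block, a regular $r\times r$ part, and a singular $(\nu+1)\times\nu$ block, where $\mu+r+\nu+1=R$. In suitable orthonormal bases, $G$ is block upper triangular with diagonal blocks equivalent to these three. Counting the zero entries and subtracting the dimensions of the row and column flags shows that such $G$ have codimension at least $2r+\mu+\nu+2$.

Every array whose first $\mu+1$ columns vanish below row $\mu$ is singular. So is every array whose last $\nu+1$ rows vanish outside the last $\nu$ columns. Both linear spaces contain $G$, so $E$ is orthogonal to both. Thus $E$ is supported in the lower left $(\nu+1)\times(\mu+1)$ corner. In canonical coordinates for the two singular blocks, (2.1) gives

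$$
E_1(i,j)=-E_2(i,j+1)\quad(j\le\mu),\qquad E_1(i,j)=-E_2(i+1,j)\quad(i\le\nu)
$$

on this corner. These equations leave $\mu+\nu+2$ parameters, one per antidiagonal. The pairs with $r\ge1$ therefore have dimension at most $2R^2-2$.

Let $r=0$. In canonical coordinates, the adjugate of $xG_1+yG_2$ is, up to signs, the outer product of the vectors of all monomials of degrees $\mu$ and $\nu$. Hence the determinant map to binary forms of degree $R$ is a submersion at $G$. Suppose its derivative sends a direction to a form $f$ that is zero or has only real zeros. That direction is then tangent to a curve with determinant $tf$, and this curve lies in $\overline{\mathcal S}_R$. Such directions span the whole space, so $E=0$. This proves the claim.

Now let $p,q$ be arbitrary and $E=X-Y$. Let $U$ and $V$ be orthonormal bases of the spans of the mode 1 and mode 2 fibers of $Y$, of dimensions $a,b\le R$. These spans depend on $a(p-a)+b(q-b)$ parameters. The equations (2.1) impose the same number of independent conditions on the part of $E$ outside the blocks $U^TE_lV$. So $X$ lies in a set of dimension at most $2pq-2ab+d$, where $d$ is the dimension of the set of possible pairs of arrays $(U^TY_lV)_l$ and $(U^TE_lV)_l$.

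If $a=b=R$ and the core is singular, then $d<2ab$ by the claim. If $Y=0$, then $E=0$. In the remaining cases we may assume by symmetry that $1\le a\le b$ and $a<R$.

Every $a\times b\times2$ array becomes singular when padded with zeros to size $R\times R\times2$. Hence $U^TE_lV=0$ and $d\le2ab$, and only generic arrays $(U^TY_lV)_l$ need be considered. Pad such an array, using an arbitrary unit vector $u\perp U$ as one of the new row directions. There are three possibilities:

- If $a\le R-2$, all slice combinations have rank at most $R-2$.
- If $(a,b)=(R-1,R)$, then $r=0$.
- If $a=b=R-1$, the corner above is the intersection of the new row and the new column.

In each case $u^TE_lV=0$ for $l=1,2$. This removes $(p-a)(2b-a)>0$ further dimensions, so $X$ lies in a null set. ∎

Let $Y$ have a regular core. After a rotation of the two slices, we may assume that $Y_1$ has rank $R$. Then

$$
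Y_1=AV^T,\qquad Y_2=AMV^T, \tag{2.2}
$$

where $A$ is $p\times R$ of full column rank and $V^TV=I_R$. The eigenvalues of the core correspond to those of $M$. Define

$$
N=E^TY,\qquad N_{lj}=E_l^TY_j,\qquad B=V^TE_2^TA.
$$

The $2q\times2q$ matrix $N$ is the multiplier mentioned in the introduction. The equations (2.1) become

$$
E_1V=-E_2VM^T,\qquad E_1^TA=-E_2^TAM. \tag{2.3}
$$

They imply $V^TE_1^TA=-MB=-BM$. Since $N$ has the same rank as $E^TA$, we obtain

$$
BM=MB,\qquad \operatorname{rank}N\le\operatorname{rank}B+2(q-R). \tag{2.4}
$$

Moreover, $N_{21}=(E_2^TA)V^T$ is nilpotent if and only if $B$ is.

**Lemma 2.2.** *Let $E$ be a normal at an array $Y\in\overline{\mathcal S}_R$ of the form (2.2), and let $\beta=\operatorname{rank}B$. Then $B$ is nilpotent, and $M$ has at most $R-\beta$ distinct eigenvalues. If $\beta\ge1$, every sequence of decompositions (1.1) converging to $Y$ has at least $\beta$ diverging components.*

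*Proof.* If $M+tT$ has real eigenvalues for all $t$, then normality gives $\operatorname{tr}(BT)=0$. In a Schur basis of $M$, this applies to every upper triangular $T$. Hence $B$ is strictly upper triangular in that basis, and so nilpotent. By (2.4), $B$ has a null vector in each generalized eigenspace of $M$. There are thus at most $R-\beta$ of these spaces.

Suppose that $h$ components stay bounded along a subsequence. Passing to a further subsequence, we get $Y=Y'+T_1+\dots+T_h$, where $Y'\in\overline{\mathcal S}_{R-h}$ and each $T_i$ has rank at most one. The row space of $Y$ has dimension $R$. It is therefore the direct sum of the row spaces of these summands, and their dimensions are $R-h,1,\dots,1$.

Identify the row space of $Y$ with $\mathbb R^R$ by $x\mapsto x^T[V^T|MV^T]$. An array whose row space corresponds to $\mathcal V\subset\mathbb R^R$ has mode 2 rank $\dim(\mathcal V+M^T\mathcal V)$. For each summand this is at most $\dim\mathcal V$, so all the subspaces are invariant under $M^T$. Thus $M$ is similar to $\operatorname{diag}(M',\Delta)$, with $\Delta$ diagonal of order $h$.

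In this basis, changing a single entry outside the block $M'$ keeps the eigenvalues real. Hence $B$ is supported on that block, and $\beta\le R-h$. ∎

## 3. Gaussian pencils with a fixed border

In this section we prove a version of the upper bound in (1.3) that tolerates fixed rows and columns. The fixed entries may be arbitrarily large or degenerate, so the bound cannot be obtained by comparing densities.

**Proposition 3.1.** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $1\le w\le c_0m$. Let $G$ be an $(m+w)\times(m+w)\times2$ array whose leading $m\times m\times2$ subarray has independent standard normal entries, and whose other entries are fixed. The probability that $G$ is regular with only real eigenvalues is at most $e^{-c_0m^2}$.*

Real eigenvalues will force the determinant to be exponentially small on a disc around some real point. The next lemma shows that a determinant which is that small at one point almost always has many large Taylor coefficients there. It reveals a Gaussian matrix along a Krylov sequence, as in Trotter [20]. For Gaussian noise as a way to control determinants of nonnormal matrices, see Śniady [13].

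**Lemma 3.2.** *For every $\rho\in(0,1)$ there are $\eta\in(0,10^{-5})$ and $\gamma>0$ such that the following holds for large $m$. Let $S$ be a nonsingular real $m\times m$ matrix, and put $\Lambda=SS^T$ and $\kappa=\eta m$. Suppose that*

$$
\Lambda\text{ has at least }\tfrac34m\text{ eigenvalues}\ge\frac1{32m},\qquad \det(I+\kappa\Lambda)\ge e^{2m/5}. \tag{3.1}
$$

*Let $\Gamma$ be an $m\times m$ standard normal matrix. Let $T(z)$ and $u(z)$ be fixed real formal power series, matrix-valued and scalar respectively, with $u(0)=1$. Write*

$$
u(z)\det\bigl(I+zS\Gamma+zT(z)\bigr)=\sum_{j\ge0}\varphi_jz^j.
$$

*Then $\mathbb P\bigl(|\varphi_j|\le\rho^{-j}e^{m/100}\text{ for all }j\bigr)\le e^{-\gamma m^2}$.*

*Proof.* Put $s=\lceil\delta m\rceil$. We choose $\delta$ small in terms of $\rho$, and then $\eta$ small in terms of $\delta$. By orthogonal invariance, we may take $S=\Lambda^{1/2}$ diagonal, with the largest eigenvalue $\lambda_1$ of $\Lambda$ first. Let $g^T$ be the first row of $\Gamma$, and let $\Pi_0$ be the projection onto $e_1^\perp$.

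*The Krylov sequence.* Write $T(z)=\sum T_jz^j$, and define $v_0=e_1$ and

$$
v_{j+1}=-\Pi_0\Bigl(S\Gamma v_j+\sum_{i\le j}T_{j-i}v_i\Bigr).
$$

These vectors do not depend on $g$. The series $v(z)=\sum v_jz^j$ has first coordinate 1 and is annihilated by rows $2,\dots,m$ of $I+zS\Gamma+zT(z)$. By the Schur complement formula,

$$
\sum_j\varphi_jz^j=\tilde u(z)\bigl(1+z\sqrt{\lambda_1}\,g^Tv(z)+z\,e_1^TT(z)v(z)\bigr), \tag{3.2}
$$

where $\tilde u(0)=1$ and $\tilde u$ does not depend on $g$.

Let $y_0,y_1,\dots$ be the orthonormal Gram–Schmidt vectors of $v_0,v_1,\dots$, and put $d_j=y_j^Tv_j$. Let $\Pi_j$ be the projection onto $\{y_0,\dots,y_j\}^\perp$, and let $\Lambda_j$ be the compression of $\Lambda$ to that space.

The *past* at step $j$ consists of $\Pi_0\Gamma y_i$ for $i<j$. It determines $v_0,\dots,v_j$, and given the past, $\Pi_0\Gamma y_j$ is standard normal on $e_1^\perp$. Hence $x_j=\Pi_jv_{j+1}/d_j$ is conditionally normal, with some mean and with covariance $\Lambda_j$. In particular, $d_j>0$ almost surely for $j\le2s$.

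Put $t_j=\lambda_1d_j^2$ and $\Psi_j=t_j\det(I+\kappa\Lambda_j)$. Since $y_{j+1}=x_j/\|x_j\|$, the cofactor formula gives

$$
t_{j+1}=t_j\|x_j\|^2,\qquad \Psi_{j+1}=\Psi_jr_j,\qquad r_j=x_j^T(I+\kappa\Lambda_j)^{-1}x_j\le\|x_j\|^2.
$$

Also, $t_0\ge1/(32m)$ and

$$
\Psi_0=\frac{\lambda_1}{1+\kappa\lambda_1}\det(I+\kappa\Lambda)\ge\frac{e^{2m/5}}{33m}.
$$

*Neither sequence decreases much.* By interlacing, $\Lambda_j$ has at least $m/2$ eigenvalues $\ge1/(32m)$ for $j\le2s$. Given the past, $33m\,r_j$ is therefore at least a noncentral chi-square variable with at least $m/2$ degrees of freedom. It follows that

$$
\mathbb P(r_j\le a\mid\text{past})\le(Ca)^{m/4}\qquad(a>0).
$$

Hence the conditional mean of $\min(1,r_j)^{-m/8}$ is at most $C^m$. By Markov's inequality, for small $\delta$,

$$
\prod_{j<2s}\min(1,r_j)\ge e^{-m/50} \tag{3.3}
$$

except with probability at most $C^{2sm}e^{-m^2/400}\le e^{-m^2/800}$. On the event (3.3), we have $\Psi_j\ge e^{m/3}$ and $t_{j'}\ge e^{-m/50}t_j$ for $j\le j'\le2s$.

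*The sequence $t_j$ becomes large.* Put $b=e^{1/\delta}$, and require $\eta b\le1/16$. Call step $j$ *slow* if $\det(I+\kappa\Lambda_j)\ge e^{m/8}$ and $\|x_j\|^2\le b$. Whatever the conditional mean of $x_j$,

$$
\mathbb E\bigl(e^{-\kappa\|x_j\|^2/2}\mid\text{past}\bigr)\le\det(I+\kappa\Lambda_j)^{-1/2}.
$$

A step is thus slow with conditional probability at most $e^{\kappa b/2-m/16}\le e^{-m/32}$. Except with probability at most $2^se^{-ms/64}$, fewer than half of the first $s$ steps are slow.

Assume this and (3.3), and suppose that $t_j<e^{m/5}$ for all $j\le s$. Then $\det(I+\kappa\Lambda_j)=\Psi_j/t_j\ge e^{m/8}$ for these $j$. At least $s/2$ steps therefore have $\|x_j\|^2>b$, and

$$
t_s\ge t_0\,b^{s/2}e^{-m/50}>e^{m/5}.
$$

This is a contradiction. So $t_j\ge e^{m/5}$ for some $j\le s$, and hence $t_j\ge e^{m/6}$ for all $s\le j\le2s$.

*The first row.* Now condition on $\Pi_0\Gamma$. By (3.2), $\varphi_{j+1}$ equals $\sqrt{t_j}\,g^Ty_j$ plus a function of $g^Ty_0,\dots,g^Ty_{j-1}$. These inner products are independent standard normal variables. For small $\delta$ we have $\rho^{-2s-1}e^{m/100}\le e^{m/24}$. Successive conditioning shows that the stated bounds on $\varphi_{s+1},\dots,\varphi_{2s+1}$ hold with probability at most $e^{-ms/24}$. Adding the three error probabilities proves the lemma. ∎

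*Proof of Proposition 3.1.* Let $n=m+w\le2m$. For $\zeta\in\mathbb C^2$, write $G(\zeta)=\zeta_1G_1+\zeta_2G_2$ and $f(\zeta)=\det G(\zeta)$. Put

$$
\zeta_\theta=(\cos\theta,\sin\theta),\qquad\zeta_\theta'=(-\sin\theta,\cos\theta),\qquad\zeta_*=(1,i)/\sqrt2.
$$

Angles $\theta$ are measured with the uniform probability measure.

*Step 1: a consequence of real zeros.* Consider the conditions

$$
|f(\zeta_\theta)|<e^{-m/4}|f(\zeta_*)|,\qquad \max_{|z|\le\rho}|f(\zeta_\theta+z\zeta_\theta')|<e^{m/100}|f(\zeta_\theta)|. \tag{3.4}
$$

If $f\ne0$ has only real zeros, then $f(\zeta_\theta)=a\prod_{j=1}^n\cos(\theta-\theta_j)$ and $|f(\zeta_*)|=|a|2^{-n/2}$. As a function of $\theta$, $\log|f(\zeta_\theta)|$ has mean $\log|f(\zeta_*)|-\frac n2\log2$ and standard deviation at most $n\pi/\sqrt{12}<n$. By Cantelli's inequality, the first condition holds on a set of measure at least $0.008$.

By Markov's inequality, the second condition fails on a set of measure at most $200$ times the mean of $\log(1+\rho/|\cos\theta|)$. Fix $\rho$ so that this is at most $0.004$. Take $\eta$ from Lemma 3.2, and put $\kappa=\eta m$.

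Let $\mathcal O$ be the set of forms for which (3.4) holds on a set of measure greater than $0.003$. It suffices to bound $\mathbb P(f\in\mathcal O)$. By Fatou's lemma, $\mathcal O$ is open, and this probability is lower semicontinuous in the fixed entries of $G$. We may therefore assume that

$$
G=\begin{bmatrix}Z&J\\H&D\end{bmatrix},\qquad\det D(\zeta_*)\ne0,
$$

where $Z$ is the Gaussian part. Put $\Phi(\zeta)=-J(\zeta)D(\zeta)^{-1}H(\zeta)$, so that $f=\det D\cdot\det(Z+\Phi)$ and $\operatorname{rank}\Phi\le w$.

*Step 2: the Gaussian part.* For a matrix $F$, define $\psi(F)=\frac12\log\det(I+F^*F/\kappa)$. On $m\times m$ matrices, this function has Lipschitz constant at most $1/(2\sqrt\eta)$. Expansion in minors gives

$$
\mathbb E\det\bigl(Z(\zeta_*)^*Z(\zeta_*)+\kappa I\bigr)=\sum_j\binom mj^2(m-j)!\,\kappa^j\le m!\,e^{2\sqrt\eta\,m}.
$$

The variable $\det Z(\zeta_\theta)^2$ is a product of chi-square variables with $1,\dots,m$ degrees of freedom, so its expected logarithm is at least $\log m!-C\log m$. By Jensen's inequality,

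$$
\mathbb E\psi(Z(\zeta_*))\le\mathbb E\psi(Z(\zeta_\theta))+\sqrt\eta\,m+C\log m.
$$

For each fixed $\theta$, Gaussian concentration now shows that

$$
\|Z\|\le2m,\qquad\psi(Z(\zeta_*))\le\psi(Z(\zeta_\theta))+m/50 \tag{3.5}
$$

except with probability at most $e^{-c'm^2}$.

*Step 3: separating the border.* If $c_0$ is small, then for all $m\times m$ matrices with $\|F\|\le2m$ and $\operatorname{rank}\Phi\le w$,

$$
|\psi(F+\Phi)-\psi(F)-\psi(\Phi)|\le m/100. \tag{3.6}
$$

To see this, let $\psi_w$ be the contribution to $\psi$ of the $w$ largest singular values, and put

$$
\tau=\sum_{j\le2w}\log\Bigl(1+\frac{\sigma_j(F)}{\sqrt\kappa}\Bigr)\le2w\log\Bigl(1+\sqrt{\frac{2m}{\eta w}}\Bigr).
$$

Weyl's inequalities give $|(\psi-\psi_w)(F+\Phi)-\psi(F)|\le\tau$. Next,

$$
\begin{bmatrix}I\\(F+\Phi)/\sqrt\kappa\end{bmatrix}=\begin{bmatrix}I&0\\F/\sqrt\kappa&I\end{bmatrix}\begin{bmatrix}I\\\Phi/\sqrt\kappa\end{bmatrix}.
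$$

The square factor and its inverse have $j$th singular value at most $1+\sigma_j(F)/\sqrt\kappa$. Horn's product inequality gives $|\psi_w(F+\Phi)-\psi(\Phi)|\le\tau$. Since $\tau/m\to0$ as $w/m\to0$, (3.6) follows.

Put $h(\zeta)=|\det D(\zeta)|e^{\psi(\Phi(\zeta))}$. This is the norm of the vector with entries $\kappa^{-j/2}\det D$ times the $j\times j$ minors of $\Phi$, for $0\le j\le w$. Each entry is a multiple of a minor of $\left[\begin{smallmatrix}0&J\\H&D\end{smallmatrix}\right]$, and so is a binary form of degree at most $2w$.

Project this vector onto its value at $\zeta_*$, and use $\zeta_\theta=e^{-i\theta}(\zeta_*+e^{2i\theta}\bar\zeta_*)/\sqrt2$. In doing so, first remove from each entry of degree $d$ the factor $e^{-id\theta}2^{-d/2}$. We obtain

$$
h(\zeta_\theta)\ge2^{-w}h(\zeta_*)\,|\chi(e^{2i\theta})|,
$$

where $\chi$ is a polynomial of degree at most $2w$ with $\chi(0)=1$. The mean of the negative part of $\log|1-ae^{2i\theta}|$ is bounded uniformly in $a\in\mathbb C$. Factoring $\chi$ and applying Markov's inequality shows that, for small $c_0$,

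$$
h(\zeta_\theta)\ge e^{-m/100}h(\zeta_*) \tag{3.7}
$$

outside a deterministic set of angles of measure at most $0.001$. We add to this set the finitely many angles with $\det D(\zeta_\theta)=0$.

*Step 4: conclusion.* Fix an angle outside the exceptional set, and put $A=Z(\zeta_\theta)+\Phi(\zeta_\theta)$. Suppose that (3.5) and the first condition of (3.4) hold. Using (3.6) twice, together with (3.5) and (3.7), we get

$$
|\det D(\zeta_\theta)|\det(A^TA+\kappa I)^{1/2}\ge e^{-m/20}|f(\zeta_*)|\ge e^{m/5}|\det D(\zeta_\theta)\det A|.
$$

Thus $\Lambda=(A^TA)^{-1}$ satisfies the determinant condition in (3.1). It also satisfies the eigenvalue condition, because $\sigma_{j+w}(A)^2\le4m^2/j\le32m$ for $j\ge m/8$.

The matrix $\Gamma=Z(\zeta_\theta')$ is standard normal and independent of $A$. Given $A$, the series $f(\zeta_\theta+z\zeta_\theta')/f(\zeta_\theta)$ has the form in Lemma 3.2, with $S=A^{-1}$. Hence (3.4) holds at this angle with probability at most $e^{-c'm^2}$. Integrating over the angles gives $0.002\,\mathbb P(f\in\mathcal O)\le e^{-c'm^2}$. Decreasing $c_0$ completes the proof. ∎

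## 4. Critical arrays and the proof of Theorem 1.2

Let $k$ be an integer with $\max(1,q-R)\le k\le q/2$. We call $Y$ a *$k$-critical array* of $X$ if $Y$ has the form (2.2), and $E=X-Y$ and $N=E^TY$ satisfy

$$
EY^T=0,\qquad N_{11}+N_{22}=0,\qquad N_{21}\text{ is nilpotent},\qquad\operatorname{rank}N\le k. \tag{4.1}
$$

Here $M$ may have nonreal eigenvalues. We first count all $k$-critical arrays, and then show that those with real eigenvalues are a tiny fraction of them in expectation. The count uses the fact that a matrix is almost determined by a low-rank commutator, as in the theory of displacement rank [8].

**Lemma 4.1.** *The pairs $(X,Y)$ with $Y$ a $k$-critical array of $X$ form a semialgebraic set of dimension at most $2pq$. Almost every $X$ has at most $e^{Ckq}$ such arrays.*

*Proof.* The span of $V$ contributes $R(q-R)$ parameters and, once a basis is chosen, $A$ contributes $pR$. The matrix $B$ is nilpotent and commutes with $M$. There are finitely many nilpotent similarity classes, and the dimensions of a class and its centralizer add up to $R^2$. So $(B,M)$ contributes at most $R^2$ parameters.

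Given these data, $E_2V$ has $pR-R^2$ free parameters, and $E_1V$ is determined by (2.3). Let $V_\perp$ be an orthonormal complement of $V$. By (2.3), the matrices $E_lV_\perp$ have $2p(q-R)-R(q-R)$ free parameters. The total is $2pq$. In particular, almost every $X$ has finitely many $k$-critical arrays.

Fix such an $X$, of full rank and with distinct singular values. Since $EY^T=0$, the rows of $Y$ are the projections of the rows of $X$ onto the row space of $Y$. So the columns of $Y$ lie in the column space of $X$. In a basis of left singular vectors, we may thus assume that $p\le2q$ and $XX^T=\operatorname{diag}(\alpha_1,\dots,\alpha_p)$, with distinct $\alpha_i$.

Let $\Pi$ be the orthogonal projection onto the column space of $Y$. Then $F=\Pi E$ has rank at most $k$, and $Y=\Pi X-F$. From $XX^T=YY^T+EE^T$, we see that

$$
XX^T\Pi-\Pi XX^T=EF^T-FE^T
$$

has rank at most $2k$. Its $(i,j)$ entry is $(\alpha_i-\alpha_j)\Pi_{ij}$. Hence $\Pi$ and $Y$ are polynomials of degree at most two in the diagonal of $\Pi$ and the entries of low-rank factorizations of this commutator and of $F$.

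We add to these variables the matrix $V_\perp$, a $q\times2k$ matrix $Q$, and a strictly upper triangular $2k\times2k$ matrix $T$. There are at most $Ckq$ variables in all. With $N=(X-Y)^TY$, consider the equations

$$
\begin{gathered}
\Pi=\Pi^T=\Pi^2,\qquad\operatorname{tr}\Pi=R,\qquad\Pi Y=Y,\qquad V_\perp^TV_\perp=I,\qquad Y_lV_\perp=0,\\
(X-Y)Y^T=0,\qquad N_{11}+N_{22}=0,\qquad Q^TQ=I,\qquad N_{21}=QTQ^T.
\end{gathered}
$$

They have degree at most four. Every $k$-critical array gives a solution, because the rows and columns of the nilpotent matrix $N_{21}$ together span at most $2k$ dimensions. Conversely, every solution has $N=F^TY$, and gives a $k$-critical array if $\operatorname{rank}Y_1\ge R$.

The last condition is open, and there are only finitely many $k$-critical arrays. So the solutions giving any one of them form an open and closed subset of the solution set. By Milnor [10], a real algebraic set defined by equations of degree at most $d$ in $n$ variables has at most $d(2d-1)^{n-1}$ connected components. The bound follows. ∎

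The next proof keeps the multiplier fixed and moves the critical array. It is a Kac–Rice argument [1], and it uses the symmetric roles of approximation and residual that are familiar from Euclidean distance problems [5].

**Proposition 4.2.** *There is an absolute constant $c_1>0$ such that the following holds for large $q$ and $\max(1,q-R)\le k\le c_1q$. An invariant $X$ has a $k$-critical array with only real eigenvalues with probability at most $e^{-c_1q^2}$.*

*Proof.* By invariance, it suffices to consider $X=X_0O$, with $O$ Haar distributed on $\mathrm O(2q)$ and $X_0$ fixed outside a null set. By Lemma 4.1, we may assume that

$$
\mathcal I=\{(O,Y):Y\text{ is }k\text{-critical for }X_0O\}
$$

has dimension at most $\dim\mathrm O(2q)$, and that almost every $O$ has at most $e^{Ckq}$ points of $\mathcal I$ above it.

*Rotations that preserve criticality.* For $(O,Y)\in\mathcal I$, let $L\subset\mathbb R^{2q}$ be the row space of $Y$, and let $\mathcal V$ be the span of $V$. Define

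$$
\mathcal K=\operatorname{row}(N)\oplus\bigl(\operatorname{col}(N)+(\mathcal V^\perp\times\mathcal V^\perp)\bigr).
$$

The first summand lies in $L$, and the second is orthogonal to $L$. Also $\dim\mathcal K\le4k$.

Let $S$ be orthogonal and fix $\mathcal K$ pointwise. Then $S^TNS=N$, and the rows of $YS$ lie in $\mathcal V\times\mathcal V$. So $YS$ is a $k$-critical array of $XS$, with the same $N$ and $\mathcal V$, provided that its first slice has rank $R$.

Take $S$ Haar distributed among these matrices. The row space of $YS$ is then distributed as the span of $\operatorname{row}(N)$ and $R-\operatorname{rank}N$ independent standard normal vectors in $\mathcal K^\perp$. Use these vectors and a basis of $\operatorname{row}(N)$ as the rows of an $R\times R\times2$ array. Its eigenvalues are distributed as those of the core of $YS$. The determinant of its first slice is a polynomial in the Gaussian vectors. It is nonzero when they complete a basis of $L$, and so it is nonzero almost surely.

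The space $\mathcal K\cap(\mathcal V\times\mathcal V)$ has dimension at most $2k$. It is therefore contained in $\mathcal V_0\times\mathcal V_0$ for some $\mathcal V_0\subset\mathcal V$ of dimension $4k$. The coordinates of the Gaussian rows in the other $R-4k$ directions of $\mathcal V$ are independent standard normal, and are independent of all remaining entries. Conditioning on a border of width $4k$ and applying Proposition 3.1, we obtain for small $c_1$

$$
\mathbb P_S(\text{the core of }YS\text{ has only real eigenvalues})\le e^{-c_0q^2/2}. \tag{4.2}
$$

*Passing to the critical arrays of a random $X$.* The group of admissible $S$ depends on $Y$, so we must account for a Jacobian. Choose an orthonormal basis matrix $K$ of $\mathcal K$ as a semialgebraic function of $(N,\mathcal V)$. To $(O,Y)\in\mathcal I$, assign

$$
\xi=(Y_0,N,\mathcal V,F),\qquad Y_0=YO^T,\qquad F=OK.
$$

Partition the set of all such $\xi$ into finitely many smooth semialgebraic manifolds, on each of which $\ell=\dim\mathcal K$ is constant and $K$ is smooth. Let $\Xi$ be one of them. Put

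$$
\mathcal G_\xi=\{O:OK=F\},\qquad\mathcal J=\{(\xi,O):\xi\in\Xi,\ O\in\mathcal G_\xi\}.
$$

Each $\mathcal G_\xi$ is a coset of $\mathrm O(2q-\ell)$. By the first part of the proof, for almost every $O\in\mathcal G_\xi$ the pair $(O,Y_0O)$ lies in $\mathcal I$ and is assigned the same $\xi$. Outside a subset of lower dimension, $\mathcal J$ thus maps injectively into $\mathcal I$. Different manifolds $\Xi$ have disjoint images, and these images cover $\mathcal I$.

It follows that $\dim\Xi\le d$, where $d\le8kq$ is the dimension of the Stiefel manifold of orthonormal $\ell$-frames in $\mathbb R^{2q}$. If $\dim\Xi<d$, the projection of $\mathcal J$ to $\mathrm O(2q)$ is a null set, and we discard $\Xi$.

Let $\dim\Xi=d$. Tangent vectors to $\mathcal J$ satisfy $\dot OK=\dot F-O\dot K$. Under $O\mapsto OK$, Haar measure splits into the uniform measure on the Stiefel manifold and Haar measure on the fibers. The area formula therefore gives, for measurable $\mathcal A\subset\mathcal J$,

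$$
\mathbb E\,\#\{\xi:(\xi,O)\in\mathcal A\}=\int_\Xi\mathbb E_{O\in\mathcal G_\xi}\bigl[\mathbf 1_{\mathcal A}(\xi,O)\,|J_\xi(O)|\bigr]\,d\xi. \tag{4.3}
$$

Here $J_\xi(O)$ is the determinant of the map $\dot\xi\mapsto\dot F-O\dot K$, taken with respect to the volume on $\Xi$ and the normalized volume on the Stiefel manifold.

For fixed $\xi$, the function $J_\xi$ is a polynomial of degree at most $d$ in the entries of $O$. The restrictions of these polynomials to $\mathcal G_\xi$ form a translation invariant space of dimension at most

$$
n_*=\binom{4q^2+8kq}{8kq}\le\exp\bigl(Ckq\log(q/k)\bigr).
$$

The sum of the squares of an orthonormal basis of this space is constant, and so equals its dimension. Hence

$$
\|J_\xi\|_\infty^2\le n_*\|J_\xi\|_2^2\le n_*\|J_\xi\|_\infty\|J_\xi\|_1.
$$

Let $\mathcal A$ be the set on which the core of $Y_0O$ is regular with only real eigenvalues. By (4.2), the integrand in (4.3) is at most $n_*e^{-c_0q^2/2}\|J_\xi\|_1$. Apply (4.3) again with $\mathcal A=\mathcal J$, and sum over the manifolds $\Xi$. The expected number of $k$-critical arrays with only real eigenvalues is at most

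$$
n_*\,e^{-c_0q^2/2}\,e^{Ckq}\le\exp\bigl(Ckq\log(q/k)-\tfrac12c_0q^2\bigr).
$$

This is at most $e^{-c_1q^2}$ when $c_1$ is small enough. ∎

*Proof of Theorem 1.2.* Put $c=c_1/4$ and $k=\lceil3cq\rceil$. Fix $R+1$ rotations of the two slices, with angles distinct modulo $\pi$. Each preserves the distribution of $X$. By Proposition 4.2, outside an event of probability at most $(R+1)e^{-c_1q^2}\le e^{-cq^2}$, none of the rotated arrays has a $k$-critical array with only real eigenvalues. We also discard the null set of Lemma 2.1.

Let $Y$ be a local minimizer of (1.2). Its core is regular by Lemma 2.1, and has only real eigenvalues by Proposition 1.1. There are at most $R$ eigenvalues, so one of the rotations brings $Y$ into the form (2.2). By (2.1) and Lemma 2.2, the first three conditions of (4.1) hold. Hence $\operatorname{rank}N>k$, and (2.4) gives

$$
\operatorname{rank}B>k-2(q-R)\ge cq.
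$$

Statements (i) and (ii) follow from Lemma 2.2.

Finally, consider a sequence of decompositions whose error tends to the infimum. Every subsequence has a further subsequence converging to a global minimizer of (1.2). By (ii), the $\lceil cq\rceil$th largest weight cannot stay bounded along any subsequence. ∎

## 5. Discussion

For large invariant arrays with $R$ close to $q$, the solution of (1.2) has at least $cq$ eigenvalue coincidences with overwhelming probability. The dimension of a part of the boundary of $\mathcal S_R$ is therefore a poor guide to how often that part is reached. Since the theorem covers all local minimizers, the conclusion is the same for every algorithm and starting point that leads to one of them.

We have not optimized $c$ or $q_0$, and the theorem says nothing about the small sizes simulated in [15]. Those simulations also use uniformly distributed entries, which are not invariant.

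The proof needs $\mathcal K$ to occupy a small fraction of $\mathbb R^{2q}$. This is the reason both for the restriction $R\ge(1-c)q$ and for the small fraction of components that we can show to diverge. We do not know whether linearly many components diverge for every fixed ratio $R/q\in(0,1)$, or whether all but $o(q)$ of them diverge when $R=q$.
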